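# Optimal Blocking in Bandits with Switching Costs: $T^{2/3}/\log^{1/3}T$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan recently improved the regret of adversarial bandits with switching costs by a factor of $\log^{2/3}T$. We determine how much of this saving survives when feedback is aggregated or late. The learner plays $K$ arms in blocks of adaptively chosen lengths and pays $1$ per switch and $\gamma\le1$ per block. It sees only the total loss of each block, $D$ rounds after the block ends. We prove that the minimax regret is
$$
\Theta\left(\min\left\{T,\ K^{1/3}T^{2/3}\left(\frac1{\Lambda^2}+\frac\gamma\Lambda\right)^{1/3}+\sqrt{DT\log K}\right\}\right),\qquad \Lambda=\log\left(2+\frac{T}{KD^3}\right).
$$
In particular, with one total per switch and no delay, the best possible saving is $\log^{1/3}T$. The full saving requires order $\log T$ totals per switch. The lower bound rests on a new estimate of the information in a sum of Bernoulli losses driven by a branching random walk.

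## 1 Introduction

Systems that are costly to reconfigure are often measured coarsely. A server may report the energy used in a whole session, and a link may report the packets lost since it was last polled. The standard algorithms for bandits with switching costs need nothing more, since they hold an arm for a block of rounds and use the total loss of the block [ADT12, AT18, RSC21]. Gan [Gan26] showed that these algorithms are not optimal. The optimal learner of [Gan26] weights individual losses by their distance from a switch and reacts to them within the block. We ask whether its guarantee can be achieved without these two abilities.

Fix integers $T\ge1$, $K\ge2$, $D\ge1$ and a price $\gamma\in[0,1]$. Losses $\ell_{r,i}\in[0,1]$ are chosen before play. The learner divides the $T$ rounds online into *blocks*. At the start of a block it chooses an arm and a length, and it plays that arm throughout. If the block ends in round $r$, its total loss can be used from round $r+D$ on. There is no other feedback. Consecutive blocks may use the same arm.

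Let $R_T$ be the expected regret against the best fixed arm, $S_T$ the expected number of switches, and $N_T$ the expected number of blocks. Define
$$
\mathcal V_{T,K}(\gamma,D)=\inf_{\text{learners}}\ \sup_\ell\ \bigl(R_T+S_T+\gamma N_T\bigr).
$$

When $\gamma=0$, blocks of length one are free, so $\mathcal V_{T,K}(0,1)$ is the usual minimax regret with switching costs. Gan proved that
$$
\mathcal V_{T,K}(0,1)=\Theta\bigl(\min\{T,\ K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)\}\bigr).\tag{1.1}
$$
The case $\gamma=1$ is the accounting used to analyze blocking algorithms. For this case, the best bounds we know of are the lower bound implied by (1.1) and the upper bound $O(K^{1/3}T^{2/3})$ of [AT18]. Neither is tight.

**Theorem 1.** *There are universal constants $c,C>0$ such that $cG\le\mathcal V_{T,K}(\gamma,D)\le CG$ for all $T,K,D,\gamma$ as above, where*
$$
G=\min\left\{T,\ K^{1/3}T^{2/3}\left(\frac1{\Lambda^2}+\frac\gamma\Lambda\right)^{1/3}+\sqrt{DT\log K}\right\},\qquad\Lambda=\log\left(2+\frac T{KD^3}\right).
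$$

The upper bound uses a partition drawn before play. The lower bound allows adaptive partitions and uses losses in $\{0,1\}$. It therefore holds even if each block reports the unordered list of its losses, so medians, variances and histograms do not help.

The charge for blocks can be dropped if feedback comes only when the learner leaves an arm.

**Corollary 2.** *Let $D=1$ and require consecutive blocks to use different arms. The minimax value of $R_T+S_T$ is $\Theta\bigl(\min\{T,\ K^{1/3}T^{2/3}/\log^{1/3}(2+T/K)\}\bigr)$.*

**Blocking attains half of the logarithmic exponent.** For $D=1$ and $K\le T$ there are three different rates.

| Feedback | Minimax rate | Source |
|---|---|---|
| Totals on a deterministic partition, $\gamma=1$ | $K^{1/3}T^{2/3}$ | classical [ACFS02, AT18] |
| Totals on a random or adaptive partition, $\gamma=1$ | $K^{1/3}T^{2/3}/\Lambda^{1/3}$ | Theorem 1 |
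| Every incurred loss | $K^{1/3}T^{2/3}/\Lambda^{2/3}$ | [Gan26] |

Now take $\gamma$ to be a large constant multiple of $1/\Lambda$. Theorem 1 shows that, for large $T/K$, any learner within a constant factor of (1.1) uses $\Omega(\Lambda\,\mathcal V_{T,K}(0,1))$ blocks on some loss sequence. Gan's estimators use this many window sums, so their number cannot be reduced by more than a constant factor.

**Late feedback removes the saving.** Fix $K$ and let $\gamma=0$. For fixed $\epsilon>0$, a delay of $T^{1/3-\epsilon}$ changes the value by only a constant factor. A delay of $T^{1/3}/\log^2T$ raises it to $\Theta((T/\log\log T)^{2/3})$. This exceeds, by an unbounded factor, the sum of the regrets caused by switching costs alone and by delay alone.

The main difficulty is the lower bound for totals. Earlier proofs reveal every incurred loss to the learner, so by (1.1) they cannot give it. We show that a shift of all losses in a block can be absorbed by a few noise variables that affect no other block. Section 3 proves the upper bound and Section 4 proves the lower bound. Below, $c$ and $C$ denote universal constants, which we do not optimize.

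## 2 Related work

**Bandits with switching costs.** Arora, Dekel and Tewari [ADT12] introduced the mini-batching reduction. Altschuler and Talwar [AT18] and Rouyer, Seldin and Cesa-Bianchi [RSC21] obtained $O(K^{1/3}T^{2/3})$ regret with predetermined blocks. Dekel, Ding, Koren and Peres [DDKP14] matched this up to a logarithm using a multiscale random walk.

The closest work is [Gan26]. Our algorithm takes from it the dyadic comparisons, their Fourier estimate, and the cancellation of covariances by detours. Lemma 10 adapts the divergence calculation of [DDKP14, Gan26]. Feedback richer than bandit feedback is studied in [CZJ23, CC+26].

**Delayed and aggregated feedback.** Repeating losses to exploit a delay, and interleaving copies of a learner to tolerate one, go back to Weinberger and Ordentlich [WO02]. Zimmert and Seldin [ZS20] found the optimal delayed bandit rate without switching costs. Cesa-Bianchi, Gentile and Mansour [CGM18] used blocks of random length to handle losses spread over later rounds. Qiao and Wu [QW26] study batches chosen by the environment.

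**Information in a sum.** Lemma 7 combines two classical devices. One is the second-difference calculus for sums of unequal Bernoulli variables, used by Hoeffding [Hoe56]. The other is integration by parts against a squared-cosine density, familiar from the van Trees inequality [GL95].

## 3 The upper bound

### 3.1 Key ideas

**Sampling the scales.** Gan compares average losses on the two sides of a switch at $J$ dyadic scales. Averaging all the comparisons reduces the variance from common fluctuations to $O(1/J^2)$, but needs order $J$ totals. The fluctuations of a bounded sequence have bounded energy summed over scales. Hence a single *random* scale already gives variance $O(1/J)$, and a random group of $q$ scales gives $O(1/(qJ))$.

**Late detours.** Fluctuations in the difference between two arms add further variance. As in [Gan26], the learner recovers this cost by occasionally leaving an arm after a large loss. We use only windows much longer than the delay. A rare, long detour then suffices, and starting it late loses little.

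### 3.2 The algorithm

Put $x=T/(KD^3)$ and assume for now that $x\ge2^{288}$. Let $J$ be the largest power of two with $2^{9J}\le x$. Let $q$ be the largest power of two with $q\le J$ and $\gamma q\le1$. Set
$$
m=2^J,\qquad m_j=2^jm\ \ (0\le j<J),\qquad B=\lceil(xqJ)^{1/3}\rceil,\qquad \eta=\frac{qJ}{\sqrt K\,DB},\qquad\theta=\frac{96qJ}{Dm}.
$$
Since $J\ge32$,
$$
m\ge384J^2,\qquad B\ge m^3,\qquad D\theta\le\tfrac14,\qquad\eta\sqrt K\le\tfrac18.\tag{3.1}
$$

Group the rounds into *cells* of $D$ rounds, and the cells into $Q=\lceil T/(DB)\rceil$ *epochs* of $B$ cells. Pad with zero losses and stop actual play at round $T$. Within an epoch, number the cells $0,\dots,B-1$. Let $\lambda_{t,i}$ be the average loss of arm $i$ in cell $t$, and let $\bar\lambda_i$ be its average over the epoch. A block ending with cell $t$ is reported before cell $t+2$.

**Sampling.** An epoch starts with a distribution $p$ on the arms. Call $i$ *heavy* if $p_i\ge1/(Km^2)$, and *light* otherwise. Define
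$$
\nu_i=\tfrac14\sqrt{p_i/K}\ \mathbf 1_{\{i\text{ heavy}\}},\qquad\alpha=\frac{m^2}B,\qquad\widetilde p=\frac{p-\alpha\nu}{1-\alpha\sum_i\nu_i},\qquad\beta=1-\theta-\sum_i\nu_i.
$$
We have $\sum_i\nu_i\le1/4$, $\nu_i\le mp_i/4$ and $\alpha\le1/m$. Thus $\widetilde p$ is a distribution with $\widetilde p\ge3p/4$, and $\beta\ge1/2$.

**Epoch routine.** Split $\{0,\dots,J-1\}$ into $J/q$ consecutive groups of size $q$. Independently draw a uniform group $\mathcal J$, uniform cells $U$ and $\tau$, and a uniform $d\in\{0,\dots,m-1\}$. Begin a block at each of the cells
$$
0,\quad U,\quad U+m^2,\quad U\pm m_j\ (j\in\mathcal J),\quad\tau,\quad\tau+1,\quad\tau+2,\quad\tau+d+1\pmod B.
$$
Draw arms $I,I'\sim\widetilde p$ independently, and independently choose one of the modes below. Play $I$ except where the mode says otherwise. Coordinates of the estimate $g\in\mathbb R^K$ are zero unless specified.

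1. *Comparison with $i$*, with probability $\nu_i$. Play $i$ in cells $U,\dots,U+m^2-1$ modulo $B$. With indices modulo $B$, set
$$
Z=\frac1q\sum_{j\in\mathcal J}\frac1{m_j}\sum_{r=0}^{m_j-1}\bigl(\lambda_{U+r,i}-\lambda_{U+r-m_j,I}\bigr),\qquad g_i=Z/\nu_i.
$$
2. *Detour*, with probability $\theta$. After the report for cell $\tau$, toss a coin of bias $\lambda_{\tau,I}$. On heads, play $I'$ in cells $\tau+2,\dots,\min\{\tau+d,B-1\}$.
3. *Plain*, with probability $\beta$. For each light $i$, set $g_i=\beta^{-1}\bar\lambda_I\bigl(\mathbf 1_{\{I=i\}}/\widetilde p_i-1\bigr)$.

Each average used here is taken over a union of blocks in which the indicated arm was played. An epoch has at most $2q+7$ blocks and at most three switches, counting its boundary.

**Update.** Run one copy of the following rule on odd epochs and another on even epochs, so that all reports arrive in time. Start from $y=0$ and use
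$$
p=\arg\max_{z\in\Delta_K}\Bigl\{\langle y,z\rangle+2\sum_i\sqrt{z_i}\Bigr\},\qquad y\leftarrow y-\eta g,\tag{3.2}
$$
where $\Delta_K$ is the probability simplex.

### 3.3 Estimates within an epoch

Write $\mathbb E_b$ for expectation given the history before epoch $b$. With indices modulo $B$, put
$$
a_{u,i}=\frac1m\sum_{r=0}^{m-1}\lambda_{u+r,i},\qquad\mathcal E=\frac1B\sum_{u=0}^{B-1}\operatorname{Var}_{i\sim\widetilde p}(a_{u,i}).
$$

**Lemma 3 (Comparison).** *Conditional on $I$ and on a comparison with $i$, we have $|Z|\le1$, $\mathbb EZ=\bar\lambda_i-\bar\lambda_I$, and*
$$
\mathbb EZ^2\le\frac{32}{qJ}+\frac2B\sum_u(a_{u,i}-a_{u,I})^2.
$$

*Proof.* The range is immediate, and the mean follows because $U$ is uniform. For a function $f$ on $\mathbb Z/B\mathbb Z$, let
$$
\mathsf C_jf(u)=\frac1{m_j}\sum_{r<m_j}\bigl(f(u+r)-f(u+r-m_j)\bigr).
$$
Take $f(t)=\lambda_{t,I}-1/2$. Then $Z=Z_1+Z_2$, where $Z_1=q^{-1}\sum_{j\in\mathcal J}\mathsf C_jf(U)$. Given $\mathcal J$, the remainder $Z_2$ is a fixed convex combination of the numbers $a_{U+km,i}-a_{U+km,I}$, $k\ge0$. Jensen's inequality gives $\mathbb EZ_2^2\le B^{-1}\sum_u(a_{u,i}-a_{u,I})^2$.

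The operator $\mathsf C_j$ annihilates constants. For $\omega=\pi k/B$ with $0<k<B$, it multiplies $e^{2\mathrm i\omega u}$ by a number $\mu_j$ with
$$
|\mu_j|=\frac{2\sin^2(m_j\omega)}{m_j\sin\omega}\le2\min\{m_j\sin\omega,\ (m_j\sin\omega)^{-1}\}.
$$
Summing two geometric series gives $\sum_j|\mu_j|\le8$. Hence $\sum_{\mathcal J}|\sum_{j\in\mathcal J}\mu_j|^2\le64$. Parseval's identity and $|f|\le1/2$ yield
$$
\mathbb EZ_1^2\le\frac qJ\cdot\frac1{q^2}\cdot\frac{64}4=\frac{16}{qJ}.
$$
Finally, $Z^2\le2Z_1^2+2Z_2^2$. ∎

### 3.4 Loss of a late detour

**Lemma 4 (Epoch loss).** *The conditional expected loss in an epoch is at most*
$$
DB\langle p,\bar\lambda\rangle+\tfrac14-48qJ\,\mathcal E.
$$

*Proof.* Without detours, the arm in each cell has law $(1-\alpha\sum_i\nu_i)\widetilde p+\alpha\nu=p$. This gives the first term.

Let $c_{s,t}=\operatorname{Cov}_{i\sim\widetilde p}(\lambda_{s,i},\lambda_{t,i})$, so $|c_{s,t}|\le1/4$. We have $\mathbb E_b[\lambda_{s,I}(\lambda_{t,I'}-\lambda_{t,I})]=-c_{s,t}$ and $\mathbb P(d\ge r)=1-r/m$ for $0\le r\le m$. In the detour mode, the expected change in loss is therefore
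$$
-\frac DB\sum_s\sum_{r=2}^{m-1}\mathbf 1_{\{s+r<B\}}(1-r/m)\,c_{s,s+r}.
$$
Expanding the variances, with indices modulo $B$, gives
$$
\frac{m\mathcal E}2=\frac1B\sum_s\Bigl[\frac{c_{s,s}}2+\sum_{r=1}^{m-1}(1-r/m)\,c_{s,s+r}\Bigr].
$$
The diagonal, the terms with $r=1$, and the terms that wrap around contribute at most $1/8+1/4+m^2/(4B)\le1$. Thus the change is at most $D(1-m\mathcal E/2)$. Multiply by $\theta$ and use (3.1). ∎

### 3.5 The Tsallis updates

**Lemma 5.** *For either copy of (3.2) and every arm $i$, with sums over the epochs of that copy,*
$$
DB\,\mathbb E\sum_b\langle p_b-e_i,\bar\lambda_b\rangle\le\frac{2KD^2B^2}{qJ}+\mathbb E\sum_b(390+48qJ\,\mathcal E_b).
$$

*Proof.* *Moments.* Every arm $k$ satisfies $\mathbb E_bg_k=\bar\lambda_k-\langle\widetilde p,\bar\lambda\rangle$, by Lemma 3 if it is heavy and directly if it is light. Hence $\mathbb E_b\langle p-e_i,g\rangle=\langle p-e_i,\bar\lambda\rangle$.

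A light arm has $\mathbb E_bg_k^2\le1/(\beta\widetilde p_k)\le3/p_k$. A heavy arm has $p_k^{3/2}/\nu_k=4\sqrt Kp_k\le6\sqrt K\,\widetilde p_k$. Averaging Lemma 3 over two independent arms of law $\widetilde p$ gives
$$
\mathbb E_b\sum_kp_k^{3/2}g_k^2\le\frac{3\sqrt K}m+6\sqrt K\Bigl(\frac{32}{qJ}+4\mathcal E\Bigr)\le\sqrt K\Bigl(\frac{195}{qJ}+24\mathcal E\Bigr).\tag{3.3}
$$

*Potential.* This step is the standard calculation of [ZS21, Gan26]. Put $\zeta_k=\eta g_k\sqrt{p_k}$. Heavy arms have $|g_k|\sqrt{p_k}\le4\sqrt K$ and light arms have $g_k\ge-2$, so $\zeta_k\ge-1/2$.

Let $\Psi(y)$ be the maximum in (3.2). The maximizer is interior, so $y_k+p_k^{-1/2}$ has the same value $\mu$ for all $k$, and $\Psi(y)=\mu+\sum_k\sqrt{p_k}$. Maximizing over each nonnegative coordinate separately gives
$$
\Psi(y-\eta g)\le\mu+\sum_k\frac{\sqrt{p_k}}{1+\zeta_k}\le\Psi(y)-\eta\langle p,g\rangle+2\eta^2\sum_kp_k^{3/2}g_k^2.
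$$
Since $\Psi(0)=2\sqrt K$ and $\Psi(y)\ge y_i$, summation yields
$$
\sum_b\langle p_b-e_i,g_b\rangle\le\frac{2\sqrt K}\eta+2\eta\sum_b\sum_kp_{b,k}^{3/2}g_{b,k}^2.
$$
Take expectations, insert (3.3), and multiply by $DB$. ∎

### 3.6 Proof of the regret bound

*Proof of the upper bound in Theorem 1.* Suppose $x\ge2^{288}$. Add Lemmas 4 and 5 for both copies. The terms in $\mathcal E_b$ cancel. Switches and blocks cost at most $3+\gamma(2q+7)\le12$ per epoch, so
$$
R_T+S_T+\gamma N_T\le\frac{4KD^2B^2}{qJ}+403\,Q\le822\Bigl(\frac{KT^2}{qJ}\Bigr)^{1/3}.
$$
Here $1/q\le2(1/J+\gamma)$ and $J\ge c\Lambda$, which gives the required bound.

Suppose $x<2^{288}$ and $K\le T$, so that $\Lambda=\Theta(1)$. The algorithm of [ZS20] has regret $O(\sqrt{Kn}+\sqrt{dn\log K})$ over $n$ rounds when each loss arrives $d$ rounds late. Run it on equal blocks of length $L=\lceil(T/K)^{1/3}\rceil$, with $d=\lceil D/L\rceil$. Its cost is at most
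$$
C\bigl(\sqrt{KTL}+\sqrt{(D+L)T\log K}+T/L\bigr)\le C\bigl(K^{1/3}T^{2/3}+\sqrt{DT\log K}\bigr).
$$

Finally, a single block costs at most $T+1$. This covers $K>T$ and the minimum with $T$. ∎

## 4 The lower bound

### 4.1 The loss experiments

Assume for now that $x=T/(KD^3)\ge1$. Form $M=\lfloor T/D\rfloor$ cells of $D$ rounds, and give the remaining rounds zero loss. Put $n=1+\lceil\log_2x\rceil\le C\Lambda$. Divide the cells into groups of $2^{n-1}$, the last possibly incomplete. The number of groups is
$$
H=\lceil M/2^{n-1}\rceil\le KD^2.
$$

Let $\phi(w)=1/(1+e^{-w})$. Then $\phi'=\phi(1-\phi)$ and $|\phi''|\le\phi'$, so
$$
e^{-|z|}\phi'(w)\le\phi'(w+z)\le e^{|z|}\phi'(w).\tag{4.1}
$$

Let $W_1,\dots,W_M$ be a random sequence with $\mathbb EW_t^2\le1$. We use two such sequences, defined below. Given $W$, a hidden arm $i$ and a shift $u\ge0$, draw independent bits
$$
X_{t,a}\sim\operatorname{Bernoulli}\bigl(\phi(W_t-u\mathbf 1_{\{a=i\}})\bigr).
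$$
Arm $a$ has loss $X_{t,a}$ throughout cell $t$. Call this experiment $Q_{i,u}$. Fix $0<\varepsilon\le1$, write $Q_i=Q_{i,\varepsilon}$, and write $Q_0$ for the experiment with $u=0$.

Fix a deterministic learner. Because of the delay, every block that starts in or before cell $t$ is determined by bits from earlier cells. Let $\delta$ be the total variation distance between the laws of the action sequence under $Q_i$ and $Q_0$, averaged over $i\in[K]$.

**Lemma 6.** *The expected regret is nonnegative under $Q_0$ and under every $Q_i$. If $\delta\le1/4$, then $K^{-1}\sum_i\mathbb E_{Q_i}R_T\ge\varepsilon T/2200$.*

*Proof.* Given $W$, the actions in cell $t$ are independent of its bits. Under $Q_0$, the learner therefore has the same expected loss as any fixed arm.

Under $Q_i$, compare the learner with arm $i$. Given $W$, each round of cell $t$ spent on another arm adds $\phi(W_t)-\phi(W_t-\varepsilon)\ge0$ in expectation. If $|W_t|\le4$, this is at least $\varepsilon\phi'(5)\ge\varepsilon/200$. Also $\mathbb P(|W_t|>4)\le1/16$. Averaged over $i$, the probability of playing the hidden arm in a given round is at most $1/K+\delta\le3/4$. Since $MD\ge T/2$, the average regret is at least $(\varepsilon/200)(T/2)(3/16)$. ∎

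### 4.2 Information in one total

Set $\sigma=1/(8\sqrt n)$ and
$$
h(\xi)=\sigma^{-1}\cos^2\Bigl(\frac{\pi\xi}{2\sigma}\Bigr),\qquad|\xi|\le\sigma.
$$
This density is symmetric, vanishes at its endpoints, and satisfies $\int(h')^2/h=\pi^2/\sigma^2$.

The score for a common shift of several bits is their centered sum, whose variance grows with the number of bits. When only the total is observed, the next lemma replaces this score by a variable whose variance does not depend on that number.

**Lemma 7 (Replacing the score).** *Let $\emptyset\ne E\subseteq P$ be finite sets, let $(w_t)_{t\in P}$ be real numbers, and let $\xi$ have density $h$. Given $\xi$, let $(X_t)_{t\in P}$ be independent bits with means $p_t=\phi(w_t+\xi\mathbf 1_{\{t\in E\}})$. Put*
$$
Y_t=X_t-p_t,\qquad v_t=p_t(1-p_t),\qquad\rho=\frac{\sum_{t\in P}v_t}{\sum_{t\in E}v_t}.
$$
*There is a function $\Xi$ of $(w,\xi,X)$ with $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le40\sigma^{-2}\mathbb E\rho^2$ such that, for every function $f$ of $\sum_{t\in P}X_t$,*
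$$
\mathbb E\Bigl[f\sum_{t\in P}Y_t\Bigr]=\mathbb E[f\,\Xi].
$$

*Proof.* *Moving the shift into $E$.* Condition on $\xi$, take $s\ne t$, and fix the other bits. Let $f_k$ be the value of $f$ when $X_s+X_t=k$, and put $\Delta=f_2-2f_1+f_0$. Then
$$
\mathbb E[fY_s]=v_s(f_1-f_0+p_t\Delta),\qquad\mathbb E[fY_sY_t]=v_sv_t\Delta.
$$
Exchanging $s$ and $t$ and averaging over the other bits gives
$$
v_s\mathbb E[fY_t\mid\xi]-v_t\mathbb E[fY_s\mid\xi]=(p_s-p_t)\,\mathbb E[fY_sY_t\mid\xi].
$$
Sum over $s\in E$ and $t\in P\setminus E$, and divide by $V=\sum_{s\in E}v_s$. We obtain
$$
\mathbb E\Bigl[f\sum_{t\in P}Y_t\Bigm|\xi\Bigr]=\rho\,\mathbb E\Bigl[f\sum_{s\in E}Y_s\Bigm|\xi\Bigr]+\mathbb E[f\,\Theta\mid\xi],\tag{4.2}
$$
where
$$
\Theta=\frac1V\sum_{s\in E}\sum_{t\in P\setminus E}(p_s-p_t)Y_sY_t.
$$
Given $\xi$, these products are centered and orthogonal. Thus $\mathbb E[\Theta\mid\xi]=0$ and $\mathbb E[\Theta^2\mid\xi]\le\rho-1$.

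*Absorbing the shift into $\xi$.* The first term on the right of (4.2) equals $\rho\,\partial_\xi\mathbb E[f\mid\xi]$. Integrating by parts against $h$ proves the claimed identity with
$$
\Xi=\Theta-\rho'-\rho h'/h,
$$
where primes denote derivatives in $\xi$. Taking $f=1$ gives $\mathbb E\Xi=0$.

*Variance.* In $\rho=1+V^{-1}\sum_{t\notin E}v_t$, only $V$ depends on $\xi$, and $|V'|\le V$. Hence $|\rho'|\le\rho$ and $\max_\xi\rho^2\le e^{4\sigma}\mathbb E\rho^2$. Using $\sigma\le1/8$,
$$
\mathbb E\Xi^2=\mathbb E\Theta^2+\mathbb E(\rho'+\rho h'/h)^2\le\Bigl(3+\frac{2\pi^2}{\sigma^2}\Bigr)\max_\xi\rho^2\le\frac{40}{\sigma^2}\mathbb E\rho^2.\qquad∎
$$

### 4.3 Information per block

**The branching walk.** Attach an independent variable $\xi_I$ of density $h$ to each dyadic interval $I$ of cells in each group. Set
$$
W_t=\sum_{I\ni t}\xi_I.
$$
Each cell lies in $n$ such intervals, so $\mathbb EW_t^2\le1$. Let $\mathcal G_t$ be generated by the bits in cells before $t$ and by all $\xi_I$ with $\min I<t$. The remaining $\xi_I$ are independent of $\mathcal G_t$.

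Call an interval $P$ of cells a *segment* if it is a prefix or a suffix of a dyadic interval. Its *core* $E$ is the largest dyadic interval it contains. Either $P=E$, or $P$ lies in the dyadic parent of $E$.

Every interval within a group is a disjoint union of at most two segments. Indeed, if it is not dyadic, we can cut it at the midpoint of the smallest dyadic interval containing it.

The learner can place a segment where the past looks favorable. The next lemma bounds the ratio in Lemma 7 for every possible past.

**Lemma 8.** *Let $P$ be a segment with core $E$. Under $Q_{i,u}$, the ratio*
$$
\rho=\frac{\sum_{t\in P}\phi'(W_t-u)}{\sum_{t\in E}\phi'(W_t-u)}
$$
*satisfies $\mathbb E[\rho^2\mid\mathcal G_{\min P}]\le288$.*

*Proof.* We may assume $P\ne E$. Let $E^+$ be the parent of $E$, and put
$$
Z_t=\sum_{I:\ t\in I\subsetneq E^+}\xi_I,\qquad A=\frac1{|E|}\sum_{t\in P}e^{|Z_t|}.
$$
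On $P$ we have $W_t-u=w+Z_t$, where $w$ does not depend on $t$. By (4.1), the numerator of $\rho$ is at most $|E|\phi'(w)A$. By (4.1) and Cauchy–Schwarz, the denominator is at least $|E|\phi'(w)/A$. Since $|P|\le2|E|$,
$$
\rho^2\le A^4\le\frac8{|E|}\sum_{t\in P}e^{4|Z_t|}.
$$

Let $j(t)$ count the intervals in the sum defining $Z_t$ that start before $\min P$. All such intervals contain $\min P$, so they belong to one nested chain with lengths $|E|,|E|/2,\dots$. Consequently, at most $2^{1-j}|E|$ cells of $P$ have $j(t)=j$.

These intervals contribute at most $\sigma j(t)\le j(t)/8$ to $|Z_t|$. The other summands are centered, bounded by $\sigma$, and independent of $\mathcal G_{\min P}$. Hoeffding's lemma gives
$$
\mathbb E[e^{4|Z_t|}\mid\mathcal G_{\min P}]\le e^{j(t)/2}\cdot2e^{8n\sigma^2}\le3e^{j(t)/2}.
$$
Therefore $\mathbb E[\rho^2\mid\mathcal G_{\min P}]\le24\sum_{j\ge0}2^{1-j}e^{j/2}\le288$. ∎

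**Lemma 9.** *For the branching walk, with $N=\mathbb E_{Q_0}N_T$,*
$$
\delta\le\frac1{16}+C\varepsilon\sqrt{\frac{n(N+H)}K}.
$$

*Proof.* *Stopping.* Define the *size* of a block to be the number of groups it meets. The sizes sum to at most the number of blocks plus $H$. Put $n_0=16(N+H)/K$.

Fix $i$. Stop just before the first block that would raise the total size of the blocks on arm $i$ above $n_0$. By Markov's inequality, the $Q_0$-probability of stopping, averaged over $i$, is at most $1/16$.

Let $\omega$ be the list of totals of the blocks before the stop, or of all blocks if there is no stop. It takes finitely many values. It determines these blocks and whether a stop occurs.

*Pieces.* Partition the cells in which arm $i$ is played before the stop as follows. For each block on arm $i$ and each group, split the cells fully covered by that block into at most two segments. Treat each remaining cell as a *boundary piece*. A block meets at most two boundary pieces, so there are at most $4n_0$ pieces in all.

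The blocks starting in or before cell $t$ are $\mathcal G_t$-measurable. Hence so is the piece starting at $t$, if there is one.

Work under $Q_{i,u}$ with $0\le u\le\varepsilon$, and put $Y_t=X_{t,i}-\phi(W_t-u)$. For a boundary piece $P=\{t\}$, set $\Xi_P=Y_t$. For a segment $P$ with core $E$, let $\Xi_P$ be the variable of Lemma 7 with $\xi=\xi_E$ and $w_t=W_t-u-\xi_E\mathbf 1_{\{t\in E\}}$.

In both cases $\Xi_P$ is $\mathcal G_{\max P+1}$-measurable, and
$$
\mathbb E[\Xi_P\mid\mathcal G_{\min P}]=0,\qquad\mathbb E[\Xi_P^2\mid\mathcal G_{\min P}]\le Cn.
$$
For a segment, this follows by conditioning further on all $\xi_I$ with $I\ne E$, applying Lemma 7, and then applying Lemma 8. Let $\Xi$ be the sum of $\Xi_P$ over the realized pieces. The pieces are disjoint intervals chosen predictably, so the cross terms vanish and
$$
\mathbb E\Xi^2\le Cnn_0.\tag{4.3}
$$

*Differentiating the law of $\omega$.* Fix a possible value $z$ of $\omega$. The event $\{\omega=z\}$ says exactly that the fixed blocks determined by $z$ have the totals listed in $z$. Differentiating the Bernoulli likelihood gives
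$$
\frac{d}{du}Q_{i,u}(\omega=z)=-\sum_{P\text{ a piece of }z}\mathbb E\Bigl[\mathbf 1_{\{\omega=z\}}\sum_{t\in P}Y_t\Bigr].
$$

Consider a segment $P$ in this sum, with core $E$. Condition on all $\xi_I$ with $I\ne E$ and on all bits in cells outside $P$. Since $\xi_E$ affects only cells of $P$, it still has density $h$. All of $P$ lies in one block on arm $i$, so the indicator is now a function of $\sum_{t\in P}X_{t,i}$. Lemma 7 therefore lets us replace $\sum_{t\in P}Y_t$ by $\Xi_P$. Thus
$$
\frac{d}{du}Q_{i,u}(\omega=z)=-\mathbb E[\mathbf 1_{\{\omega=z\}}\Xi].
$$
Sum the absolute values over $z$, apply (4.3), and integrate over $u$. The laws of $\omega$ under $Q_i$ and $Q_0$ are within $C\varepsilon\sqrt{nn_0}$ in total variation.

*Removing the stop.* If an event $\mathcal A$ depends only on the actions, then $\mathcal A\cup\{\text{stop}\}$ depends only on $\omega$. Hence
$$
Q_i(\mathcal A)\le Q_0(\mathcal A)+Q_0(\text{stop})+C\varepsilon\sqrt{nn_0}.
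$$
Maximize over $\mathcal A$ and average over $i$. ∎

### 4.4 Information per switch

When blocks are cheap, we use the Gaussian walk of [DDKP14], restarted in each group as in [Gan26]. Number the cells of a group from $1$. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$ and $W_t=W_{t^-}+\xi_t$, with independent $\xi_t\sim N(0,1/n)$. Then $\mathbb EW_t^2\le1$.

**Lemma 10.** *For the Gaussian walk, with $S=\mathbb E_{Q_0}S_T$, we have $\delta\le\varepsilon n\sqrt{(S+H)/K}$.*

*Proof.* Let $a_t$ be the first arm played in cell $t$. Put $I_t^i=\mathbf 1_{\{a_t=i\}}$ and $I_0^i=0$. After cell $t$, record the argument of $\phi$ for arm $a_t$, followed by the bits of all arms played in the cell. The recorded argument is $W_t$ under $Q_0$ and $W_t-\varepsilon I_t^i$ under $Q_i$. Earlier records determine all actions in cell $t$.

Given the past, the recorded argument is Gaussian with variance $1/n$. It contributes $\frac12n\varepsilon^2(I_t^i-I_{t^-}^i)^2$ to the divergence of $Q_0$ from $Q_i$. Given this argument, the bit of arm $a$ contributes at most $\frac18\varepsilon^2(I_t^i-\mathbf 1_{\{a=i\}})^2$, because $\phi'\le1/4$.

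Now sum over $i$. There are at most $nH$ cells with $t^-=0$. Every other cell has $\sum_i(I_t^i-I_{t^-}^i)^2=2\cdot\mathbf 1_{\{a_t\ne a_{t^-}\}}$. Intervals $(t^-,t]$ of equal length are disjoint, so each switch accounts for at most $n$ such disagreements. Each further arm played within a cell also requires a switch. By the chain rule, the divergences sum to at most
$$
\tfrac12n\varepsilon^2(nH+2nS)+\tfrac14\varepsilon^2S\le2n^2\varepsilon^2(S+H).
$$
Pinsker's inequality and concavity of the square root finish the proof. ∎

### 4.5 From information to cost

*Proof of the lower bound in Theorem 1.* Suppose $x\ge1$ and set
$$
F=\Bigl(KT^2\max\Bigl\{\frac1{\Lambda^2},\frac\gamma\Lambda\Bigr\}\Bigr)^{1/3},\qquad\varepsilon=\frac{c_0F}T,
$$
where $c_0\le1$ is a small universal constant. We have $F\le T$ and $F\ge KD^2(x/\Lambda)^{2/3}\ge0.9\,KD^2$. In particular, $H\le2F$.

If $\gamma>1/\Lambda$, use the branching walk. Either $\gamma N>F$, or Lemma 9 gives
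$$
\delta\le\frac1{16}+C\varepsilon\sqrt{\frac{\Lambda F}{\gamma K}}=\frac1{16}+Cc_0.
$$
If $\gamma\le1/\Lambda$, use the Gaussian walk. Either $S>F$, or Lemma 10 gives $\delta\le C\varepsilon\Lambda\sqrt{F/K}=Cc_0$.

Choose $c_0$ so that both bounds on $\delta$ are at most $1/4$. By Lemma 6, every deterministic learner then has expected cost at least $cF$ under the prior
$$
\tfrac12Q_0+\tfrac1{2K}\sum_iQ_i.
$$
Averaging over private randomness gives $\mathcal V_{T,K}(\gamma,D)\ge cF$.

The value is nondecreasing in $D$ and $\gamma$. If $K\le T<KD^3$, apply the preceding bound with delay $\lfloor(T/K)^{1/3}\rfloor$ to get $cK^{1/3}T^{2/3}$. If $K>T$, then (1.1) gives $cT$.

For the last term of $G$, give each arm independent fair bits, repeated on cells of length $D'=\min\{D,T\}$. The learner's expected loss is $1/2$ per round on these $M'=\lfloor T/D'\rfloor$ cells. We use the standard fact that the maximum of $K$ independent sums of $M'$ random signs has expectation at least $c\min\{M',\sqrt{M'\log K}\}$. It gives regret at least $c\min\{T,\sqrt{DT\log K}\}$. The larger of the two lower bounds is at least $cG$. ∎

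### 4.6 Reports only at switches

*Proof of Corollary 2.* *Lower bound.* For $K>T$, use (1.1). Otherwise use the preceding prior with $\gamma=D=1$. Here $N=S+1$ and $F\ge1.8$, so $N>F$ implies $S>F/3$. The same argument then gives expected cost $R_T+S_T\ge cF$.

*Upper bound.* If $T/K<2^{288}$, play one arm. Otherwise run the algorithm of Section 3 with $\gamma=D=1$, so that $q=1$ and cells are rounds. Make three changes:

1. Reserve two rounds between consecutive epochs, and use them to force a switch at both ends of every epoch.
2. In a comparison with $i\ne I$ at scale $m_j$, change the arms in rounds $U-m_j-1$ and $U+m_j$ modulo $B$. If $i=I$, set $Z=0$, which preserves Lemma 3.
3. In the detour mode, change the arm in rounds $\tau\pm1$ when they lie in the epoch.

Every total that the algorithm uses now comes from a union of maximal runs of one arm, and none includes a changed round. No feedback arrives during a run, so its length can be decided at its start. The changes cost $O(1)$ per epoch, and the bound of Section 3.6 holds with a larger constant. ∎

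## AI disclosure

This paper was written by an AI model. Its proofs have not been independently refereed.
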